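\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\emph{#1:}}}
\DeclareMathOperator*{\Argmin}{Arg\,min}

\title{The Exact Phase Transition in Convex Relaxations\\ for Graph Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a matrix from the Gaussian Orthogonal Ensemble (GOE), and let $B$ be a copy of $A$ with Gaussian noise of level $\sigma$, relabeled by a hidden permutation $\Pi^\star$. Massouli\'e, Varma, Vassaux and Waldspurger proved that the minimizer $X^\star$ of $\|AX-XB\|_F$ over the Birkhoff polytope or the constrained hypercube satisfies $\|X^\star-\Pi^\star\|_F^2=O(\sigma n^{3/2}\ln^4 n)$ when $\sigma=o(n^{-1/2}/\ln^4 n)$. We find the first-order asymptotics of this error at every noise level, for these two relaxations and for the simplex relaxation. With $s=\sigma\sqrt n$, the error is asymptotic to $n\,(s/(s+\theta^\star(s)))^2$, where $\theta^\star$ is a deterministic, positive, continuous function on $[0,\infty)$. Its order is thus $\min(\sigma^2n^2,n)$, it is $o(n)$ if and only if $\sigma=o(n^{-1/2})$, and it has a non-trivial scaling limit in the critical window. The main tool is a dimension-free inequality: an entrywise non-negative matrix that almost commutes with a GOE matrix is close to a multiple of the identity.
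\end{abstract}

\section{Introduction}

To align two weighted graphs on $n$ vertices is to relabel one of them so that its edge weights agree as well as possible with those of the other. We work in the standard Gaussian model of this problem. Let $A$ and $Z$ be independent GOE matrices: they are symmetric, and their entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ off it. Given a permutation $\pi^\star$ of $[n]$ and a noise level $\sigma>0$, set
\[
B_{\pi^\star(i),\pi^\star(j)}=A_{ij}+\sigma Z_{ij}.
\]
One observes $(A,B)$ and looks for the permutation matrix $\Pi^\star$ with $\Pi^\star_{i,\pi^\star(i)}=1$.

Maximum likelihood estimation amounts to minimizing $\|A\Pi-\Pi B\|_F$ over permutation matrices. It succeeds for $\sigma^2$ up to order $n/\ln n$ \cite{Gan,WXY}, but it is an instance of the quadratic assignment problem, which is NP-hard in general. A convex relaxation computes instead
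\begin{equation}\label{eq:relax}
X^\star\in\Argmin_{X\in\cC_n}\|AX-XB\|_F
\end{equation}
for a convex set $\cC_n$ containing the permutation matrices. With $e$ the all-ones vector, the three sets that we consider are the simplex, the constrained hypercube and the Birkhoff polytope:
\begin{gather*}
\Delta_n=\{X\in\R_+^{n\times n}:e^\top Xe=n\},\qquad
\cH_n=\Delta_n\cap[0,1]^{n\times n},\\
\cB_n=\{X\in\R_+^{n\times n}:Xe=X^\top e=e\}.
\end{gather*}
They are nested, $\cB_n\subset\cH_n\subset\Delta_n$. Our question is how far $X^\star$ lies from $\Pi^\star$.

\subsection{Related Work and Main Contribution}

Table~\ref{tab} lists the earlier answers. Araya and Tyagi \cite{AT} showed that the simplex relaxation returns $\Pi^\star$ when there is no noise. For $\cB_n$ and any fixed $\delta>0$, Varma, Waldspurger and Massouli\'e \cite{VWM} showed that $\|X^\star-\Pi^\star\|_F^2$ is $o(n)$ when $\sigma\le n^{-1-\delta}$ and $\Omega(n)$ when $n^{-1/2+\delta}\le\sigma\le1$. The closest work to ours is that of Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW}. Their main theorem states that, for $\cB_n$ and $\cH_n$, with high probability (w.h.p.),
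\begin{equation}\label{eq:old}
\sigma=o\big(n^{-1/2}/\ln^4n\big)\quad\Longrightarrow\quad\|X^\star-\Pi^\star\|_F^2=O\big(\sigma n^{3/2}\ln^4n\big).
\end{equation}
For $\Delta_n$ they bound $\langle X^\star,\Pi^\star\rangle$ from below, and they leave a Frobenius bound as an open question.

We replace \eqref{eq:old} by an asymptotic equality that holds for all $\sigma$ and for all three sets. This closes the gap between $n^{-1/2}/\ln^4n$ and $n^{-1/2+\delta}$, and it answers the question about the simplex. It also shows that the error below the threshold has order $\sigma^2n^2$. At $\sigma=1/n$, for example, the error is $\Theta(1)$, while \eqref{eq:old} gives $O(\sqrt n\ln^4n)$. Finally, it proves that the normalized error has a deterministic limit when $\sigma\sqrt n$ converges.

Our subject is the minimizer of \eqref{eq:relax}, and we claim no new noise threshold for efficient recovery of $\pi^\star$. The regularized relaxation GRAMPA of Fan, Mao, Wu and Xu \cite{FMWX} recovers $\pi^\star$ for $\sigma\le c/\ln n$, and the iterative algorithm of Ding and Li \cite{DL} handles any constant $\sigma$.

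\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Paper}&\textbf{Feasible set}&\textbf{Noise}&$\|X^\star-\Pi^\star\|_F^2$\\
\hline
\cite{AT}&$\Delta_n$&$\sigma=0$&$0$\\
\cite{VWM}&$\cB_n$&$\sigma\le n^{-1-\delta}$&$o(n)$\\
\cite{VWM}&$\cB_n$&$n^{-1/2+\delta}\le\sigma\le1$&$\Omega(n)$\\
\cite{MVVW}&$\cB_n,\cH_n$&$\sigma=o(n^{-1/2}/\ln^4n)$&$O(\sigma n^{3/2}\ln^4n)$\\
\hline
This paper&$\cB_n,\cH_n,\Delta_n$&all $\sigma>0$&$\Theta(\min(\sigma^2n^2,n))$, and \eqref{eq:main}\\
\hline
\end{tabular}
\caption{Distance from the solution of \eqref{eq:relax} to the hidden permutation.}\label{tab}
\end{table}

\section{Main Result}

Throughout, $\sigma$ may depend on $n$, $X^\star$ is any measurable choice of minimizer, $o_P(1)$ denotes a quantity that tends to $0$ in probability, and
\[
s:=\sigma\sqrt n.
\]

\begin{theorem}\label{thm:main}
For each of the relaxations to $\cB_n$, $\cH_n$ and $\Delta_n$, there is a continuous non-increasing function $\theta^\star:[0,\infty)\to(0,\infty)$ such that, for every sequence of noise levels $\sigma>0$,
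\begin{equation}\label{eq:main}
\|X^\star-\Pi^\star\|_F^2=(1+o_P(1))\;n\left(\frac{s}{s+\theta^\star(s)}\right)^2.
\end{equation}
The function $\theta^\star$ is the same for $\cH_n$ and $\Delta_n$. In particular, w.h.p.\ $\|X^\star-\Pi^\star\|_F^2=\Theta(\min(\sigma^2n^2,n))$, with absolute implied constants.
\end{theorem}

Formula \eqref{eq:main} covers three regimes.
\begin{itemize}
\item If $\sigma\sqrt n\to0$, the error is asymptotic to $\sigma^2n^2/\theta^\star(0)^2$.
\item If $\sigma\sqrt n\to s_0\in(0,\infty)$, the error divided by $n$ converges to a number in $(0,1)$. This number is a continuous and strictly increasing function of $s_0$, so there is no jump at a critical constant.
\item If $\sigma\sqrt n\to\infty$, the error is asymptotic to $n$.
\end{itemize}
We have no closed form for $\theta^\star$. The proof identifies $\theta^\star(s)$ as the unique minimizer of $g(\theta)/(s+\theta)$ over $\theta\ge0$, where $g$ is the limiting value \eqref{eq:g} of a constrained least-squares problem.

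The location $n^{-1/2}$ of the transition was predicted in \cite[Section 1.4]{FMWX} by replacing the squared objective with its expectation. That computation corresponds to $\theta^\star(s)=2/s$, hence to an error of order $\sigma^4n^3$ for small $s$. Since $\theta^\star(0)$ is finite, the prediction has the right threshold but the wrong order below it.

The proof also describes the shape of the minimizer. Decompose
\[
X^\star=t\,\Pi^\star+E,\qquad t:=\langle X^\star,\Pi^\star\rangle/n\in[0,1].
\]

\begin{proposition}\label{prop:order}
There are absolute constants $\sigma_0,c,C>0$ with the following property. If $0<\sigma\le\sigma_0$ and $\cC_n$ is any closed set with $\cB_n\subset\cC_n\subset\Delta_n$, then w.h.p.
\[
c\min(1,s)\le1-t\le\|E\|_F\le C\min(1,s)\qquad\text{and}\qquad st\le C\min(1,s).
\]
\end{proposition}

Thus $X^\star$ stays within Frobenius distance $O(1)$ of the line through $\Pi^\star$, even at small constant noise. This has a consequence for rounding. If the entry $(i,\pi^\star(i))$ is not the strict maximum of row $i$ of $X^\star$, then two entries in row $i$ of $E$ differ by at least $t$. Row-wise maximization therefore misplaces at most $2\|E\|_F^2/t^2$ vertices. For all three relaxations, w.h.p.\ it makes no error when $s$ is below a small constant. It makes $O(1)$ errors when $s$ is bounded, because \eqref{eq:main} and \eqref{eq:pyth} below then keep $t$ away from $0$.

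\section{Proof of Theorem~\ref{thm:main}}

Replacing $X$ by $X\Pi^{\star\top}$ reduces the problem to $\Pi^\star=I$ and $B=A+\sigma Z$. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector. Unnumbered constants $c,C>0$ are absolute and may change from line to line. Set
\[
J=ee^\top,\qquad H=Z/\sqrt n,\qquad[A,Y]=AY-YA,\qquad Y^\circ=Y-\tfrac{\Tr Y}{n}I,
\]
and
\[
r_\theta(Y)=\|[A,Y]-\theta H\|_F=r_\theta(Y^\circ).
\]
A matrix is called \emph{Metzler} if its off-diagonal entries are non-negative.

We use the following classical facts about the GOE \cite{AGZ}. We have $\|A\|\le3$ with probability at least $1-Ce^{-cn}$, every moment of $\|A\|$ is bounded in $n$, and $\|A\|_F/\sqrt n\to1$ in probability. In particular $\|H\|_F\to1$. The eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $A$ follow the semicircle law, whose density is at most $1/\pi$. The eigenvector matrix $U=(u_1|\cdots|u_n)$ may be taken Haar distributed and independent of the eigenvalues.

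The matrix $E=X^\star-tI$ is Metzler and has trace $0$. The optimal residual is
\begin{equation}\label{eq:M}
M:=AX^\star-X^\star B=[A,E]-stH-\sigma EZ,
\end{equation}
and the error is
\begin{equation}\label{eq:pyth}
\|X^\star-I\|_F^2=n(1-t)^2+\|E\|_F^2.
\end{equation}
Convergence in probability can be checked along subsequences. We may therefore assume that $s$ converges in $[0,\infty]$, and that each case distinction below has the same outcome for all $n$.

\subsection{Order of Magnitude}

The key estimate is the following lemma, proved in Section~\ref{sec:key}.

\begin{lemma}\label{lem:key}
There is an absolute constant $c_0>0$ such that w.h.p.\ every Metzler matrix $Y$ satisfies
\[
\|[A,Y]\|_F\ge c_0\|Y^\circ\|_F.
\]
\end{lemma}

We also need two inequalities that require no sign condition. They are proved in Appendix~\ref{app:band}.

\begin{lemma}\label{lem:band}
There is an absolute constant $c_1>0$ such that, for each fixed $\epsilon\in(0,1]$, w.h.p.\ all $Y\in\R^{n\times n}$ and $\theta\in\R$ satisfy
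\begin{align}
c_1\sqrt\epsilon\,|\theta|&\le r_\theta(Y)+\epsilon\|Y\|_F,\label{eq:band1}\\
|\langle J,Y\rangle|/n&\le\epsilon^{-1}r_0(Y)+\sqrt\epsilon\,\|Y\|_F.\label{eq:band2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
We prove the upper bounds first. For the lower bound, we show that the optimum improves on $I$ by a constant factor, and that such a gain requires off-diagonal mass.

\step{Upper bounds} Let $Y$ be Metzler and $\theta\ge0$. Lemma~\ref{lem:key} gives $c_0\|Y^\circ\|_F\le r_\theta(Y)+2\theta$. Insert this into \eqref{eq:band1}, applied to $Y^\circ$ with $\epsilon$ so small that $2\epsilon/c_0\le c_1\sqrt\epsilon/2$. We obtain an absolute constant $C_1\ge1$ such that w.h.p.
\begin{equation}\label{eq:coerc}
\|Y^\circ\|_F+\theta\le C_1r_\theta(Y)\qquad\text{for all Metzler $Y$ and all $\theta\ge0$.}
\end{equation}
Set $\sigma_0=1/(6C_1)$. By \eqref{eq:M}, $r_{st}(E)\le\|M\|_F+3\sigma\|E\|_F$, so \eqref{eq:coerc} gives $\|E\|_F+st\le2C_1\|M\|_F$. The feasible points $I$ and $J/n$ have objective values at most $s\|H\|_F\le2s$ and $\|A\|+\|B\|\le9$, respectively. Hence
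\begin{equation}\label{eq:upper}
\|E\|_F+st\le2C_1\min(2s,9).
\end{equation}
Moreover $1-t=\langle J,E\rangle/n\le\|E\|_F$.

Only the lower bound on $1-t$ remains. If $s\ge\bar s:=36C_1$, then \eqref{eq:upper} gives $t\le1/2$. Assume from now on that $s\le\bar s$, so that $\sigma\to0$.

\step{A feasible point that improves on the identity} Let $N=[A,H]$. This matrix is antisymmetric, and $\langle[A,Y],H\rangle=\langle Y,N\rangle$ for all $Y$. Let $N^K$ be obtained by clipping the entries of $N$ to $[-K/n,K/n]$.

Condition on $A$, with $\|A\|\le3$. Each entry $N_{ij}=\langle[A,e_ie_j^\top],H\rangle$ is a centered Gaussian of variance at most $72/n^2$. A fourth-moment bound then gives $\E[\|N-N^K\|_F^2\mid A]\le C/K^2$. Also $\E[\|N\|_F^2\mid A]=n^{-2}\sum_{i,j}(\lambda_i-\lambda_j)^2$, which tends to $2$ in probability. Both $\|N\|_F$ and $\|N-N^K\|_F$ are $O(1/n)$-Lipschitz functions of the standard Gaussians that define $Z$. So for each fixed $K$, w.h.p.
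\begin{equation}\label{eq:N}
\|N\|_F^2=2+o(1),\qquad\|N-N^K\|_F\le C/K.
\end{equation}

Put $V=(I-J/n)N^K(I-J/n)$. Its rows and columns sum to zero, $|V_{ij}|\le4K/n$, and
\[
\|V-N\|_F\le\|N-N^K\|_F+2\|N\|\le C/K+36/\sqrt n.
\]
Fix $K\ge1$ so large that $\langle V,N\rangle\ge1$ w.h.p. Then $Y_0=J/n+V/(4K)$ lies in $\cB_n$ and has $\|Y_0\|_F\le2$. Since $\langle J,N\rangle=0$, it also satisfies $\langle Y_0,N\rangle\ge1/(4K)$.

For $0<\beta\le1/(2\bar s)$, the matrix $X_0=(1-\beta s)I+\beta sY_0$ is feasible, and
\[
s^{-2}\|AX_0-X_0B\|_F^2=\|\beta[A,Y_0]-(1-\beta s)H-\beta\sigma Y_0Z\|_F^2\le1-\frac{\beta}{4K}+144\beta^2+o(1).
\]
Taking $\beta$ small, we find an absolute constant $\gamma>0$ such that w.h.p.\ $\|M\|_F\le(1-2\gamma)s$.

\step{Concluding} Take the inner product of \eqref{eq:M} with $H$. Since $\sigma\|EZ\|_F=o(s)$ by \eqref{eq:upper}, we get
\[
\langle E,N\rangle\ge st-(1-2\gamma)s-o(s)\ge\gamma s-\bar s(1-t).
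\]
On the other hand, the off-diagonal entries of $E$ are non-negative with sum $n(1-t)$, and $N$ has zero diagonal. By \eqref{eq:upper} and \eqref{eq:N}, for each fixed $K'$, w.h.p.
\[
\langle E,N\rangle\le\langle E,N^{K'}\rangle+\|E\|_F\|N-N^{K'}\|_F\le K'(1-t)+Cs/K'.
\]
Choosing $K'=2C/\gamma$ yields $(K'+\bar s)(1-t)\ge\gamma s/2$.
\end{proof}

\subsection{Scaling Limit}\label{sec:limit}

For the Birkhoff relaxation, let $\cM_n$ be the set of Metzler matrices whose rows and columns all sum to $1$. For the other two relaxations, let $\cM_n$ be the set of Metzler matrices whose entries sum to $n$. Define
\begin{equation}\label{eq:g}
g(\theta):=\inf_{R\ge1}\;\liminf_{n\to\infty}\;\E\min\{r_\theta(Y):Y\in\cM_n,\ \|Y\|_F\le R\}.
\end{equation}
This is finite, because $J/n$ is admissible. The next lemma says that the value $g(\theta)$ is approached for all large $n$, by matrices in the box
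\[
\cQ_K:=\{Y:\ |Y_{ij}|\le K/n\text{ for }i\ne j,\quad|Y_{ii}|\le K/\sqrt n\text{ for all }i\}.
\]
Matrices in $\cQ_K$ have Frobenius norm at most $2K$. The proof is in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
Fix $\theta\ge0$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] For each fixed $R$, w.h.p.\ every $Y\in\cM_n$ with $\|Y\|_F\le R$ has $r_\theta(Y)\ge g(\theta)-\epsilon$.
\item[(b)] There is a constant $K$ such that w.h.p.\ some $Y\in\cM_n\cap\cQ_K$ has $r_\theta(Y)\le g(\theta)+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\sigma\le\sigma_0$]
We reduce \eqref{eq:relax} to a deterministic problem in one variable, and show that this problem has a unique solution.

\step{Change of variables} Put $Y^\star=E/(1-t)\in\cM_n$ and $\theta_n=st/(1-t)$. Then
\begin{equation}\label{eq:param}
X^\star=\frac{\theta_nI+sY^\star}{s+\theta_n},\qquad1-t=\frac{s}{s+\theta_n}.
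\end{equation}
By Proposition~\ref{prop:order}, for any large enough constant $R$, w.h.p.
\begin{equation}\label{eq:tight}
\|Y^\star\|_F\le R,\qquad0\le\theta_n\le R,\qquad s+\theta_n\ge1/R.
\end{equation}
Fix such an $R$. By \eqref{eq:pyth}, w.h.p.
\begin{equation}\label{eq:err}
\|X^\star-I\|_F^2=(n+O(1))\Big(\frac{s}{s+\theta_n}\Big)^2.
\end{equation}
For any matrix of the form $X=(\theta I+sY)/(s+\theta)$,
\begin{equation}\label{eq:obj}
\frac{AX-XB}{s}=\frac{[A,Y]-\theta H-\sigma YZ}{s+\theta}.
\end{equation}
This leads us to the function $\psi(s_0,\theta):=g(\theta)/(s_0+\theta)$, defined for $s_0\ge0$ and $\theta\in[0,R]$.

\step{Properties of $g$} Since $r_\theta(Y)$ is $\|H\|_F$-Lipschitz in $\theta$, Lemma~\ref{lem:limit} shows that $g$ is $1$-Lipschitz. For fixed $K$ and $Y\in\cM_n\cap\cQ_K$,
\begin{equation}\label{eq:mass}
\|Y^\circ\|_F\ge\langle J,Y^\circ\rangle/n=1-\Tr(Y)/n=1+o(1).
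\end{equation}
Together with \eqref{eq:coerc} and Lemma~\ref{lem:limit}(b), this gives $g\ge1/C_1$. So $\psi$ is jointly continuous with values in $(0,\infty]$.

Next, let $Y$ minimize $r_0$ over $\cM_n\cap\cQ_K$, and choose it as a function of $A$ alone. Then $\langle[A,Y],H\rangle=o_P(1)$, so $r_\theta(Y)^2=r_0(Y)^2+\theta^2+o_P(1)$. Lemma~\ref{lem:limit} now gives
\[
g(\theta)^2\le g(0)^2+\theta^2.
\]
Hence $\psi(s_0,\theta)<\psi(s_0,0)$ for small $\theta>0$, and every minimizer of $\psi(s_0,\cdot)$ is positive.

\step{Uniqueness of the minimizer} Suppose that $\theta_1$ and $\theta_2$ both minimize $\psi(s_0,\cdot)$ on $[0,R]$, with value $m$. Put $a_k=1/(s_0+\theta_k)$ and fix $0<\delta<m$. By Lemma~\ref{lem:limit}(b), for some $K$ there exist w.h.p.\ $Y_1,Y_2\in\cM_n\cap\cQ_K$ such that
\[
M_k:=a_k([A,Y_k]-\theta_kH)\qquad\text{satisfies}\qquad\|M_k\|_F\le m+\delta.
\]
Let $\bar Y$ and $\bar\theta$ be the averages of the $Y_k$ and of the $\theta_k$ with weights proportional to $a_k$. Then $s_0+\bar\theta=2/(a_1+a_2)$, so
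\[
\frac{M_1+M_2}{2}=\frac{[A,\bar Y]-\bar\theta H}{s_0+\bar\theta}.
\]
By Lemma~\ref{lem:limit}(a), this matrix has Frobenius norm at least $m-\delta$ w.h.p. The parallelogram identity then gives $\|M_1-M_2\|_F\le4\sqrt{m\delta}$. Moreover,
\[
M_1-M_2=[A,W]+s_0(a_1-a_2)H,\qquad W:=a_1Y_1^\circ-a_2Y_2^\circ.
\]
By \eqref{eq:coerc}, $\|W\|_F\le4C_1m$, a bound that does not depend on $\delta$. By \eqref{eq:mass}, $\langle J,W\rangle/n=a_1-a_2+o(1)$. Applying Lemma~\ref{lem:band} and letting $n\to\infty$, we get for every $\epsilon\in(0,1]$
\begin{align*}
c_1\sqrt\epsilon\,s_0|a_1-a_2|&\le4\sqrt{m\delta}+4C_1m\epsilon&&\text{if }s_0>0,\\
|a_1-a_2|&\le4\sqrt{m\delta}/\epsilon+4C_1m\sqrt\epsilon&&\text{if }s_0=0.
\end{align*}
Let $\delta\to0$ and then $\epsilon\to0$. In both cases $a_1=a_2$, that is, $\theta_1=\theta_2$.

Call the unique minimizer $\theta^\star(s_0)$. It depends on the relaxation only through $\cM_n$, so it is the same for $\cH_n$ and $\Delta_n$. It is continuous in $s_0$, by uniqueness, compactness of $[0,R]$ and continuity of $\psi$.

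For monotonicity, let $s_0<s_1$, $\theta=\theta^\star(s_0)$ and $\theta'=\theta^\star(s_1)$. Multiply the inequalities $\psi(s_0,\theta)\le\psi(s_0,\theta')$ and $\psi(s_1,\theta')\le\psi(s_1,\theta)$, and cancel $g(\theta)g(\theta')>0$. The result is $(s_1-s_0)(\theta'-\theta)\le0$.

\step{Concluding} If $s\to\infty$, then \eqref{eq:main} follows from \eqref{eq:tight} and \eqref{eq:err}. Suppose that $s\to s_0<\infty$, so that $\sigma\to0$.

By the Lipschitz property and a finite grid, Lemma~\ref{lem:limit}(a) holds simultaneously for all $\theta\in[0,R]$. Hence \eqref{eq:param}, \eqref{eq:tight} and \eqref{eq:obj} give
\[
\|M\|_F/s\ge\psi(s,\theta_n)-o_P(1).
\]
Conversely, take $\theta=\theta^\star(s_0)>0$ and $Y$ from Lemma~\ref{lem:limit}(b). For large $n$, the matrix $(\theta I+sY)/(s+\theta)$ has entries in $[0,1]$ and satisfies the linear constraints of $\cC_n$, so it is feasible. Since $\epsilon$ in the lemma is arbitrary, \eqref{eq:obj} gives
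\[
\|M\|_F/s\le\psi(s_0,\theta^\star(s_0))+o_P(1).
\]
By continuity of $\psi$ and uniqueness of the minimizer, these two bounds force $\theta_n\to\theta^\star(s_0)$ in probability. Also $\theta^\star(s)\to\theta^\star(s_0)>0$, so \eqref{eq:err} becomes \eqref{eq:main}.

Finally, $\theta^\star(s_0)$ is the limit of $\theta_n$, so it does not depend on $R$. It is therefore the unique minimizer of $g(\theta)/(s_0+\theta)$ on all of $[0,\infty)$.
\end{proof}

\subsection{Large Noise}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\sigma>\sigma_0$]
Write $X=X^\star$. Here $s\to\infty$, so it suffices to show that $\nu:=\|X\|_F/\sqrt n$ tends to $0$ in probability. Let $\kappa=\sqrt{1+\sigma^2}$, so that $B/\kappa$ is a GOE matrix. Comparison with $J/n$ gives $\|M\|_F\le\|A\|+\|B\|\le6\kappa$ w.h.p.

The matrix $X^\top X$ has non-negative entries, and $[B,X^\top X]=X^\top M-M^\top X$. Lemma~\ref{lem:key}, applied to $B/\kappa$, therefore gives
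\[
\|X^\top X-\nu^2I\|_F\le C\|X\|.
\]
In particular $\|X\|^2\le\nu^2+C\|X\|$, so $\|X\|\le\nu+C$. Every singular value $x$ of $X$ satisfies $|x-\nu|\le|x^2-\nu^2|/\nu$. Thus an orthogonal polar factor $O$ of $X$ satisfies $\|X-\nu O\|_F\le C(1+1/\nu)$. It follows that
\[
\nu(\|B\|_F-\|A\|_F)\le\nu\|AO-OB\|_F\le\|M\|_F+6\kappa\|X-\nu O\|_F\le C\kappa(1+1/\nu).
\]
Since $\sigma>\sigma_0$, w.h.p.\ $\|B\|_F-\|A\|_F\ge c\kappa\sqrt n$. Hence $\nu=O(n^{-1/4})$.
\end{proof}

\subsection{Discussion of the Approach}

Separating the eigenvector pairs $u_iu_j^\top$ with close eigenvalues from the others is the central idea of \cite{MVVW}, and Lemmas~\ref{lem:key} and~\ref{lem:band} both start from it. In \cite{MVVW}, every entry of the projection of $J$ on the close pairs has to be controlled. This requires a band of vanishing width and produces the logarithms. We use only Frobenius distances, so a band of constant width is enough. The use of the entries of $[A,Z]$ for a lower bound, and the comparison with $J/n$, come from \cite{VWM}.

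Lemma~\ref{lem:key} needs a statement that is uniform over all matrices that almost commute with $A$. Jekel and Kunnawalkam Elayavalli \cite{JK} obtain statements of this kind for approximate commutants of Haar unitaries, using covering and concentration. Their matrices have bounded operator norm and are compared in the normalized Hilbert--Schmidt norm. Here no such bound is available, and the Frobenius mass may be spread over singular values of many different sizes. We therefore reveal the eigenvectors of the almost commuting matrix one at a time, and couple them with fresh vectors as in the tensorization arguments of Marton \cite{Mar} and Talagrand \cite{Tal}.

The proof of Lemma~\ref{lem:limit} indexes invariant polynomials by graphs, as is usual in the study of low-degree algorithms (see for example \cite{MW}). It avoids computing any limiting moment by appealing to the Tarski--Seidenberg theorem.

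\section{Proof of Lemma~\ref{lem:key}}\label{sec:key}

We show that every symmetric matrix that is block diagonal in the basis $U$ looks like a random rotation of itself. A random rotation of a traceless matrix has many negative off-diagonal entries, and the lemma will follow.

\begin{proposition}\label{prop:haar}
For every $\epsilon>0$ there is $\alpha>0$ with the following property. For each $n$, fix a partition of $[n]$ into blocks of size at most $\alpha n$, and a function $F$ on symmetric matrices that is $1$-Lipschitz for $\|\cdot\|_F$. Let $U$ be a Haar orthogonal matrix. Then w.h.p., simultaneously for all symmetric block-diagonal $D$ with $\|D\|_F\le1$,
\[
F(UDU^\top)\ge\E_{U'}F(U'DU'^\top)-\epsilon,
\]
where the expectation is over an independent Haar matrix $U'$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $Y$ be Metzler and put $S=(Y^\circ+Y^{\circ\top})/2$. Since $\langle Y^\circ,Y^{\circ\top}\rangle\ge0$, we have $\|S\|_F^2\ge\|Y^\circ\|_F^2/2$. Also $\|[A,S]\|_F\le\|[A,Y]\|_F$. So it suffices to bound $\|[A,S]\|_F$ from below for symmetric traceless Metzler $S$ with $\|S\|_F=1$.

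Let $F(W)=(\sum_{i\ne j}\min(W_{ij},0)^2)^{1/2}$. This function is $1$-Lipschitz, and $F(S)=0$. Let $D$ be a fixed symmetric traceless matrix. Each diagonal entry of $W=U'DU'^\top$ has second moment $2\|D\|_F^2/(n(n+2))$. Each off-diagonal entry has a symmetric law, as one sees by changing the sign of a row of $U'$. Thus $\E F(W)^2=\frac{n}{2(n+2)}\|D\|_F^2$. Since $F(W)\le\|D\|_F$, for $n\ge8$ we get
\begin{equation}\label{eq:meanF}
\E_{U'}F(U'DU'^\top)\ge0.4\,\|D\|_F.
\end{equation}

Take $\alpha$ from Proposition~\ref{prop:haar} with $\epsilon=0.1$, and let $b=\lfloor\alpha n/100\rfloor$. For $\ell=1,\dots,100$, partition $[n]$ into intervals by cutting after each index congruent to $\ell b$ modulo $100b$. W.h.p.\ the conclusion of the proposition holds for all $100$ partitions. A pair $i,j$ with $|i-j|\le b$ is separated by at most one of them.

Let $\hat S=U^\top SU$ and $\rho=\sum_{|i-j|>b}\hat S_{ij}^2$. For at least one of the partitions, the block-diagonal part $D$ of $\hat S$ satisfies $\|\hat S-D\|_F^2\le\rho+0.01$. Suppose that $\rho\le0.03$. Then $\|UDU^\top-S\|_F\le0.2$ and $0.97\le\|D\|_F\le1$, and $D$ is traceless. By \eqref{eq:meanF},
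\[
0.2\ge F(UDU^\top)\ge0.4\times0.97-0.1>0.2,
\]
which is impossible. Hence $\rho>0.03$.

By the semicircle law, w.h.p.\ $|\lambda_i-\lambda_j|\ge\alpha/100$ whenever $|i-j|>b$. Therefore
\[
\|[A,S]\|_F^2=\sum_{i,j}(\lambda_i-\lambda_j)^2\hat S_{ij}^2\ge0.03\,(\alpha/100)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:haar}]
Call an orthonormal family \emph{adapted} if each of its vectors is supported in a single block. For an orthonormal basis $x=(x_1,\dots,x_n)$, write $S_\mu(x)=\sum_k\mu_kx_kx_k^\top$. The matrices $D$ in the statement are exactly the $S_\mu(x)$ with $x$ adapted, $|\mu_1|\ge\dots\ge|\mu_n|$ and $\|\mu\|\le1$. Set
\[
\Phi_\mu(U)=\min_{x\text{ adapted}}F(US_\mu(x)U^\top),\qquad m(\mu)=\E F(U\operatorname{diag}(\mu)U^\top).
\]
We must show that w.h.p.\ $\Phi_\mu(U)\ge m(\mu)-\epsilon$ for all such $\mu$. Fix $\delta\in(0,1)$ with $14\sqrt\delta\le\epsilon$. The vector $\mu$ is fixed until the last step.

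\step{Comparing two bases} Let $\|\cdot\|_*$ denote the nuclear norm. For unit vectors $v,v'$, let $Q(v,v')$ be the rotation of the plane they span that takes $v$ to $v'$, extended by the identity. If $v'=v$ we take $Q=I$, and if $v'=-v$ we take $Q=I-2vv^\top$. In all cases $Q(v,v')$ fixes $\{v,v'\}^\perp$ pointwise, and
\begin{equation}\label{eq:rot}
\|Q(v,v')-I\|_*\le2\|v-v'\|.
\end{equation}
Note also that $\|QQ'-I\|_*\le\|Q-I\|_*+\|Q'-I\|_*$ for orthogonal $Q,Q'$.

Let $x,y$ be orthonormal bases. Suppose that for each $r$ an orthogonal matrix $O_r$ maps $x_k$ to $y_k$ for all $k\le r$. Then
\[
\sum_{k\le r}\|x_k-y_k\|^2\le\|O_r-I\|_F^2\le2\|O_r-I\|_*.
\]
Write $x_kx_k^\top-y_ky_k^\top=(x_k-y_k)x_k^\top+y_k(x_k-y_k)^\top$ and sum by parts, with $\mu_{n+1}=0$. This gives
\begin{equation}\label{eq:abel}
\|S_\mu(x)-S_\mu(y)\|_F^2\le4\sum_k\mu_k^2\|x_k-y_k\|^2\le8\sum_r(\mu_r^2-\mu_{r+1}^2)\|O_r-I\|_*.
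\end{equation}
The weights are non-negative, and $\sum_r(\mu_r^2-\mu_{r+1}^2)\,r=\|\mu\|^2\le1$.

\step{A finite family of adapted bases} For each adapted family $(f_1,\dots,f_{k-1})$ and each block, consider the unit vectors that are supported in this block and orthogonal to $f_1,\dots,f_{k-1}$. Fix a $\delta$-net of this sphere with at most $(3/\delta)^{\alpha n}$ points. Let $\cT$ be the set of adapted bases $f$ in which every $f_k$ belongs to one of the nets attached to its predecessors. The elements of $\cT$ have at most $L^r$ distinct initial segments of length $r$, where
\[
L=n(3/\delta)^{\alpha n}.
\]

Given an adapted basis $x$, we build $f\in\cT$ and block-diagonal orthogonal matrices $O_k$ with $O_kx_j=f_j$ for $j\le k$. Start from $O_0=I$. The vector $O_{k-1}x_k$ lies in one block and is orthogonal to $f_1,\dots,f_{k-1}$. Let $f_k$ be a point of the corresponding net within distance $\delta$ of it, and put $O_k=Q(O_{k-1}x_k,f_k)\,O_{k-1}$. By \eqref{eq:rot}, $\|O_r-I\|_*\le2\delta r$. Then \eqref{eq:abel} gives $\|S_\mu(x)-S_\mu(f)\|_F\le4\sqrt\delta$. Consequently
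\begin{equation}\label{eq:tree}
\Phi_\mu(U)\ge\min_{f\in\cT}F(US_\mu(f)U^\top)-4\sqrt\delta.
\end{equation}

\step{Coupling with a Haar basis} Let $f=f(U)\in\cT$ attain the minimum in \eqref{eq:tree}, and put $w_k=Uf_k$. The minimum then equals $F(S_\mu(w))$. By a union bound over initial segments, the law of $(w_1,\dots,w_r)$ has density at most $L^r$ with respect to the uniform law on orthonormal $r$-frames.

Write $w_{<k}=(w_1,\dots,w_{k-1})$. Let $h_k$ be the expected relative entropy of the conditional law of $w_k$ given $w_{<k}$, with respect to the uniform law on the unit sphere of $w_{<k}^\perp$. The chain rule for relative entropy gives
\begin{equation}\label{eq:entropy}
h_1+\dots+h_r\le r\ln L\qquad\text{for every }r.
\end{equation}

We use the transportation inequality on the unit sphere of $\R^d$: a law with relative entropy $h$ can be coupled with the uniform law so that the expected distance is at most $C\sqrt{h/d}$. By \cite{BG}, this is equivalent to the sub-Gaussian concentration of Lipschitz functions on the sphere.

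For each $k$, apply such a coupling conditionally on $w_{<k}$. That is, sample a vector $\tilde w_k$ from $(w_1,\dots,w_k)$ and fresh independent randomness, so that given $w_{<k}$ it is uniform on the unit sphere of $w_{<k}^\perp$. By Jensen's inequality, this can be done with
\[
\E\|w_k-\tilde w_k\|\le C\sqrt{h_k/(n-k+1)}.
\]
The vectors $\tilde w_{<k}$ depend only on $w_{<k}$ and on independent randomness. So $\tilde w_k$ is still uniform on that sphere given $(w_{<k},\tilde w_{<k})$.

Now define a new sequence of orthogonal matrices by $O_0=I$ and
\[
w_k'=O_{k-1}\tilde w_k,\qquad O_k=O_{k-1}Q(w_k,\tilde w_k).
\]
By induction, $O_kw_j=w_j'$ for $j\le k$. The matrix $O_{k-1}$ is determined by $(w_{<k},\tilde w_{<k})$. Given these vectors, $w_k'$ is therefore uniform on the unit sphere orthogonal to $w_1',\dots,w_{k-1}'$. Hence $w'$ is a Haar basis, and $\E F(S_\mu(w'))=m(\mu)$.

At most $\delta r$ of the indices $k\le r$ satisfy $n-k+1<\delta n$. For those we use $\|w_k-\tilde w_k\|\le2$. For the others we use \eqref{eq:entropy} and the Cauchy--Schwarz inequality. With \eqref{eq:rot}, this gives
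\[
\E\|O_r-I\|_*\le2r\Big(2\delta+C\sqrt{\frac{\ln L}{\delta n}}\Big)\le6\delta r.
\]
The last inequality holds for large $n$ once $\alpha$ is small enough in terms of $\delta$, and this fixes $\alpha$. By \eqref{eq:abel}, $\E\|S_\mu(w)-S_\mu(w')\|_F\le7\sqrt\delta$. Combined with \eqref{eq:tree}, this yields
\[
\E\Phi_\mu(U)\ge m(\mu)-11\sqrt\delta.
\]

\step{Uniformity in the spectrum} The function $\Phi_\mu$ is $2$-Lipschitz in $U$ for $\|\cdot\|_F$. It does not change when a column of $U$ changes sign, so its law is the same when $U$ is uniform on $SO(n)$. Concentration of measure on $SO(n)$ \cite[Section 4.4]{AGZ} gives
\begin{equation}\label{eq:conc}
\mathbb{P}\big(\Phi_\mu(U)<m(\mu)-12\sqrt\delta\big)\le2e^{-c\delta n}.
\end{equation}

Both $\Phi_\mu(U)$ and $m(\mu)$ are $1$-Lipschitz in $\mu$, and they depend only on the multiset of its entries. Round each entry toward $0$ to a multiple of $\sqrt{\delta/n}$. This moves $\mu$ by at most $\sqrt\delta$. The rounded entries take at most $2\sqrt{n/\delta}+1$ values, so there are at most $(n+1)^{2\sqrt{n/\delta}+1}=e^{o(n)}$ rounded multisets. A union bound in \eqref{eq:conc} shows that w.h.p.\ $\Phi_\mu(U)\ge m(\mu)-14\sqrt\delta$ for all $\mu$.
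\end{proof}

\section{Conclusion}

For the Birkhoff, hypercube and simplex relaxations, the Frobenius error follows the single formula \eqref{eq:main} at all noise levels. The transition takes place at $\sigma\asymp n^{-1/2}$, with no logarithmic correction and with a continuous limiting profile. We have not computed $\theta^\star$ explicitly, and we do not know whether the Birkhoff profile differs from the common profile of the other two relaxations. The theorem concerns the Frobenius error, and it does not determine the largest noise at which rounding $X^\star$ succeeds. Our proof of Lemma~\ref{lem:key} uses orthogonal invariance, so other Wigner ensembles would need a new argument.

\appendix

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Let $\omega$ be the standard Gaussian vector that defines $(A,Z)$. The minimum of $r_\theta$ over a deterministic set of matrices of Frobenius norm at most $R$ is an $O((R+\theta)/\sqrt n)$-Lipschitz function of $\omega$. Its variance therefore tends to $0$, and part (a) follows from the definition \eqref{eq:g}.

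For part (b), the definition only provides good matrices along a subsequence of values of $n$. We approximate these matrices by polynomials in $\omega$ of bounded degree, and then transfer the polynomials to all large $n$.

\subsection{An approximation lemma}

Let $\omega_\tau=e^{-\tau}\omega+\sqrt{1-e^{-2\tau}}\,\omega'$, where $\omega'$ is an independent copy of $\omega$. Let $T_\tau f(\omega)=\E[f(\omega_\tau)\mid\omega]$ be the Ornstein--Uhlenbeck semigroup. We use two classical results, both free of the dimension.
\begin{itemize}
\item Hypercontractivity \cite[Chapter 5]{Jan}: a polynomial $q$ of degree at most $k$ satisfies $\|q\|_{L^4}\le3^{k/2}\|q\|_{L^2}$.
\item Stein's theorem \cite[Chapter III]{Ste}: a symmetric Markov semigroup extends to a holomorphic family of contractions of $L^4$ on the sector $|\arg z|<\pi/4$.
\end{itemize}

\begin{lemma}\label{lem:poly}
Let $p\in\{2,4\}$ and $\tau,\delta>0$. There is $d$, independent of the dimension of $\omega$, such that for each $f\in L^p$ some polynomial $q$ of degree at most $d$ satisfies $\|T_\tau f-q\|_{L^p}\le\delta\|f\|_{L^p}$.
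\end{lemma}

\begin{proof}
For $p=2$, truncate the Hermite expansion. Suppose that the claim fails for $p=4$. By the Hahn--Banach theorem, for every $d$ there are, in some dimension, functions $f_d$ and $h_d$ with
\[
\|f_d\|_{L^4}=\|h_d\|_{L^{4/3}}=1,\qquad\E[h_dT_\tau f_d]\ge\delta,
\]
and with $h_d$ orthogonal to all polynomials of degree at most $d$.

The functions $\varphi_d(z)=\E[h_dT_zf_d]$ are holomorphic on the sector and bounded by $1$ there. The $k$th Hermite component of $f_d$ has $L^4$ norm at most $3^{k/2}$. For real $z\ge1$ we thus have $|\varphi_d(z)|\le\sum_{k>d}3^{k/2}\exp(-k)$, which tends to $0$. By Vitali's theorem $\varphi_d(\tau)\to0$, a contradiction.
\end{proof}

\subsection{Proof of part (b)}

For a random matrix $W$, write $\tn{W}=(\E\|W\|_F^2)^{1/2}$. It is enough to prove (b) with $6\epsilon$ in place of $\epsilon$, for $\epsilon<1$. Choose $R\ge1$ and an infinite set $\mathcal N$ of values of $n$ on which the expectation in \eqref{eq:g} is at most $g(\theta)+\epsilon$.

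\step{A stable near-minimizer} Let $Y(\omega)$ be the unique minimizer of
\[
G_\omega(W)=r_\theta(W)^2+(\epsilon/R)^2\|W\|_F^2
\]
over $\{W\in\cM_n:\|W\|_F\le R\}$. The penalty is at most $\epsilon^2$, and the variance of the unpenalized minimum tends to $0$. So for large $n\in\mathcal N$,
\begin{equation}\label{eq:good}
\tn{[A,Y]-\theta H}\le g(\theta)+3\epsilon.
\end{equation}
By uniqueness, $Y$ is \emph{equivariant}: conjugating $A$ and $Z$ by a permutation matrix conjugates $Y$ by the same matrix.

Adding the strong convexity inequalities for $G_\omega$ and $G_{\omega_\tau}$ gives
\[
(\epsilon/R)^2\|Y(\omega)-Y(\omega_\tau)\|_F^2\le\sup_{\|W\|_F\le R}|G_\omega(W)-G_{\omega_\tau}(W)|\le\Lambda(\omega-\omega_\tau)\big(\Lambda(\omega)+\Lambda(\omega_\tau)\big).
\]
Here $\Lambda(\omega)=2R\|A\|+\theta\|H\|_F$, a seminorm of $\omega$ whose second moment is bounded in $n$. The vector $\omega-\omega_\tau$ has the law of $\sqrt{2-2e^{-\tau}}\,\omega$. Hence
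\begin{equation}\label{eq:stable}
\tn{Y(\omega)-Y(\omega_\tau)}^2\le C_2\sqrt\tau,
\end{equation}
where $C_2$ depends on $R,\theta,\epsilon$ but not on $n$ or $\tau$.

\step{Approximation by polynomials} Let $\cP_d$ be the class of equivariant random matrices $P$ with
\[
P_{12}=q(\omega)^2/n,\qquad P_{11}=p(\omega)/\sqrt n.
\]
Here $q$ and $p$ are polynomials of degree at most $d$. The polynomial $q$ is invariant under the permutations that fix $1$ and $2$, and $p$ under those that fix $1$. Every $P\in\cP_d$ is Metzler. We claim that
\begin{equation}\label{eq:approx}
\begin{gathered}
\text{for each $\delta>0$ there is $d(\delta)$ such that, for every $n\ge2$,}\\
\text{some $P\in\cP_{d(\delta)}$ satisfies }\tn{Y-P}\le\delta.
\end{gathered}
\end{equation}

Put $a=\sqrt{nY_{12}}$ and $b=\sqrt n\,Y_{11}$. By equivariance, $\E a^4\le2R^2$ and $\E b^2\le R^2$. Jensen's inequality, the bound $|\sqrt x-\sqrt y|^4\le|x-y|^2$ and \eqref{eq:stable} give
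\[
\|a-T_\tau a\|_{L^4}^4\le2C_2\sqrt\tau,\qquad\|b-T_\tau b\|_{L^2}^2\le C_2\sqrt\tau.
\]
Take $\tau$ small and apply Lemma~\ref{lem:poly}. We obtain polynomials $q,p$, of degree bounded independently of $n$, with $\|a-q\|_{L^4}$ and $\|b-p\|_{L^2}$ as small as we wish. Averaging $q$ and $p$ over the two stabilizer groups does not increase these errors, since $a$ and $b$ are invariant. The resulting $P$ satisfies
\[
\tn{Y-P}^2\le\|a-q\|_{L^4}^2\|a+q\|_{L^4}^2+\|b-p\|_{L^2}^2,
\]
which proves \eqref{eq:approx}.

\step{Transfer to all large $n$} Fix $0<\eta\le\epsilon/7$, to be taken small in terms of $R$ and $\epsilon$. If $P\in\cP_{d(\eta)}$ and $\tn{P}\le2R$, then hypercontractivity bounds the fourth moments of $nP_{12}$ and $\sqrt nP_{11}$ independently of $n$. So there is $K\ge1$ such that every such $P$ satisfies
\begin{equation}\label{eq:box}
\E\operatorname{dist}_F(P,\cQ_K)^2\le\eta^2.
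\end{equation}
Set $\delta=\eta/K$. We measure the violation of the linear constraints of $\cM_n$ by
\[
v(W)=\begin{cases}n^{-1/2}\big(\|We-e\|^2+\|W^\top e-e\|^2\big)^{1/2}&\text{for }\cB_n,\\ |\langle J,W\rangle/n-1|&\text{for }\cH_n\text{ and }\Delta_n.\end{cases}
\]
This function is $\sqrt2$-Lipschitz and vanishes on $\cM_n$. Consider the following system in the unknowns $P\in\cP_{d(\eta)}$ and $P'\in\cP_{d(\delta)}$:
\begin{equation}\label{eq:system}
\begin{gathered}
\tn{P}^2\le4R^2,\qquad\tn{P-P'}^2\le4\eta^2,\qquad\E\,v(P')^2\le2\delta^2,\\
\tn{[A,P']-\theta H}^2\le(g(\theta)+4\epsilon)^2.
\end{gathered}
\end{equation}

For large $n\in\mathcal N$, the approximations of $Y$ given by \eqref{eq:approx} at accuracies $\eta$ and $\delta$ solve this system. The first three inequalities are immediate. The fourth follows from \eqref{eq:good} and $\tn{[A,P'-Y]}\le6\delta+o(1)$. In the latter bound, the event $\|A\|>3$ contributes $o(1)$, because its probability tends to $0$ and $\E\|P'-Y\|_F^4$ is bounded by hypercontractivity.

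We now check that \eqref{eq:system} depends algebraically on $\sqrt n$. Grouping monomials into orbits shows that the admissible polynomials $q$ of degree at most $d$ are the linear combinations of the sums
\[
\sum_\phi\ \prod_{\{k,l\}\text{ marked }A}A_{\phi(k)\phi(l)}\prod_{\{k,l\}\text{ marked }Z}Z_{\phi(k)\phi(l)}.
\]
There is one such sum for each multigraph with two roots, at most $d$ edges or loops marked $A$ or $Z$, and no isolated vertex other than the roots. The sum runs over the injections $\phi$ of the vertices into $[n]$ that send the roots to $1$ and $2$. The same description holds for $p$, with one root.

The list of these multigraphs is finite and does not depend on $n$. So $(P,P')$ is described by a coefficient vector $\xi$ of fixed dimension. Expand each left-hand side of \eqref{eq:system}, and group the terms according to which summation indices coincide. Each group contributes a polynomial in $\xi$, times a falling factorial of $n$, times a power of $\sqrt n$. Thus each left-hand side is a polynomial in $(\xi,\sqrt n,1/\sqrt n)$, and it is the same polynomial for all $n$.

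Replace $\sqrt n$ by a real variable $z>0$. By the Tarski--Seidenberg theorem \cite[Chapter 2]{BCR}, projections of semialgebraic sets are semialgebraic. The set of $z$ for which the system has a solution $\xi$ is therefore a finite union of points and intervals. This set is unbounded, so it contains a half-line. Hence \eqref{eq:system} has a solution $(P,P')$ for \emph{every} large $n$.

\step{Restoring the constraints} Let $W$ be the projection of $P'$ onto $\cQ_K$, obtained by clipping its entries. By \eqref{eq:box} and \eqref{eq:system}, $\tn{W-P'}\le3\eta$ and $\tn{W}\le\tn{P'}\le3R$.

Consider first the Birkhoff case. Let $\rho_i$ and $\rho_j'$ be the row and column sums of the off-diagonal part of $W$, and set
\[
W_{ij}'=\frac{(1-\eta)W_{ij}}{\max(1,\rho_i,\rho_j')}\quad(i\ne j),\qquad W_{ii}'=W_{ii}.
\]
For $i\ne j$ we have
\[
0\le W_{ij}-W_{ij}'\le\eta W_{ij}+\tfrac Kn\big((\rho_i-1)_++(\rho_j'-1)_+\big).
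\]
Since $0\le W_{ij}\le P_{ij}'$ off the diagonal, $(\rho_i-1)_+\le|(P'e)_i-1|+|P_{ii}'|$, and likewise for columns. Therefore
\[
\|W-W'\|_F\le\eta\|W\|_F+2K\big(v(P')+\|P'\|_F/\sqrt n\big).
\]
As $K\delta=\eta$, for large $n$ this gives
\[
\tn{W'-P'}\le CR\eta,\qquad\E\,v(W')^2\le CR^2\eta^2.
\]

The off-diagonal row and column sums of $W'$ lie in $[0,1-\eta]$, and $|W_{ii}'|\le K/\sqrt n$. So for large $n$, the deficits $x=e-W'e$ and $y=e-W'^\top e$ have entries in $[\eta/2,2]$. They also have equal sums. Put
\[
\hat Y=W'+\frac{xy^\top}{e^\top x}.
\]
Then $\hat Y\in\cM_n\cap\cQ_{K'}$ with $K'=K+8/\eta$. The added matrix has Frobenius norm $\|x\|\|y\|/e^\top x\le v(W')^2/\eta$. Hence
\begin{equation}\label{eq:final}
\E\|\hat Y-P'\|_F\le CR^2\eta.
\end{equation}

For the other two relaxations, replace all the $\rho_i$ and $\rho_j'$ by their common average in the definition of $W'$, and put $\hat Y=W'+(1-\langle J,W'\rangle/n)J/n$. The bounds on $W'$ are unchanged. The coefficient of $J/n$ lies in $[\eta/2,2]$ and equals $v(W')$. So again $\hat Y\in\cM_n\cap\cQ_{K'}$, and \eqref{eq:final} holds.

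\step{Concluding} Let $\zeta_n$ be the minimum of $r_\theta$ over $\cM_n\cap\cQ_{K'}$. When $\|A\|\le3$, we have $\zeta_n\le r_\theta(P')+6\|\hat Y-P'\|_F$. Otherwise we use $\zeta_n\le r_\theta(J/n)$, which is bounded in $L^2$. By \eqref{eq:system} and \eqref{eq:final},
\[
\E\zeta_n\le g(\theta)+4\epsilon+CR^2\eta+o(1).
\]
For $\eta$ small enough, this is at most $g(\theta)+5\epsilon$ for all large $n$. The variance of $\zeta_n$ tends to $0$, so $\zeta_n\le g(\theta)+6\epsilon$ w.h.p.\qed

\section{Proof of Lemma~\ref{lem:band}}\label{app:band}

Let $P_\epsilon$ be the orthogonal projection onto the span of the matrices $u_iu_j^\top$ with $|\lambda_i-\lambda_j|\le\epsilon$. Since $[A,u_iu_j^\top]=(\lambda_i-\lambda_j)u_iu_j^\top$, every $Y$ satisfies
\begin{equation}\label{eq:proj}
\|P_\epsilon([A,Y])\|_F\le\epsilon\|Y\|_F,\qquad\|Y-P_\epsilon(Y)\|_F\le\epsilon^{-1}\|[A,Y]\|_F.
\end{equation}
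Let $p_\epsilon$ be the probability that two independent semicircular variables lie within $\epsilon$ of each other. For an absolute constant $c_1>0$ and all $\epsilon\in(0,1]$, we have $2c_1^2\epsilon\le p_\epsilon\le2\epsilon/\pi$.

Given $A$, the matrix $U^\top ZU$ is a GOE matrix. So $\|P_\epsilon(H)\|_F^2$ has conditional variance $O(n^{-2})$ and conditional mean
\[
n^{-2}\,\#\{(i,j):|\lambda_i-\lambda_j|\le\epsilon\}+1/n=p_\epsilon+o_P(1).
\]
Thus $\|P_\epsilon(H)\|_F\ge c_1\sqrt\epsilon$ w.h.p. Projecting $[A,Y]-\theta H$ and using \eqref{eq:proj} gives \eqref{eq:band1}.

The vector $x=U^\top e/\sqrt n$ is uniform on the unit sphere and independent of the eigenvalues. Write it as a normalized Gaussian vector. Chebyshev's inequality then shows that $\sum_ix_i^2\delta_{\lambda_i}$ converges weakly, in probability, to the semicircle law. Therefore
\[
\|P_\epsilon(J/n)\|_F^2=\sum_{|\lambda_i-\lambda_j|\le\epsilon}x_i^2x_j^2=p_\epsilon+o_P(1),
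\]
which is at most $\epsilon$ w.h.p. Finally, write
\[
\langle J/n,Y\rangle=\langle P_\epsilon(J/n),Y\rangle+\langle J/n,Y-P_\epsilon(Y)\rangle.
\]
Since $\|J/n\|_F=1$, the Cauchy--Schwarz inequality and \eqref{eq:proj} give \eqref{eq:band2}.\qed

\end{document}
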